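# On the detection of high dimensional time series through long filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-dimensional Gaussian white noise passes through an unknown $M\times K$ filter with $L$ taps. It is observed over $N$ samples, in Gaussian noise whose components are independent and have unknown smooth spectra bounded away from zero. We ask how long the filter can be before the signal becomes undetectable. Let $K$ be fixed, $L\to\infty$, $M=O(N^\alpha)$ with $\alpha<1$, and $\log N+L/N=o(M)$. For every bounded total signal to noise ratio, we find the exact asymptotic minimax power against signals that are weak on each sensor and spread over the array, and we give a test that attains it. When $L=o(N)$, the sharp constant is determined by the least $L^2$ norm of the autoconvolution of a probability density on $[0,1]$. At a fixed total signal to noise ratio and for $M\sim N^\alpha$, the critical length for evenly spread filters is $\min(N^2/M^2,\,N^{3/2}/M,\,MN)$. The largest eigenvalue test on the spectral coherence matrix, with smoothing span proportional to $M$, can already fail beyond $(N/M)\log N$.

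**Index terms:** Spectral analysis, minimax detection, high dimensional statistics, delay spread, autoconvolution.

## 1. Introduction

An uncalibrated array has to detect a source through the dependence that it creates between sensors, because the noise spectrum of each sensor is unknown [3]. For a wideband source, this dependence is dispersed over many lags by the propagation channel.

Rosuel, Vallet, Loubaton and Mestre [1, 2] studied this problem for $M\sim N^\alpha$ sensors and a bounded total signal to noise ratio (SNR). They estimate the spectral coherence matrix (SCM) by smoothing over $B\asymp M$ Fourier frequencies. They show that its largest eigenvalue detects the signal when the peak SNR exceeds $\sqrt{M/B}$. Their filter $(\mathbf H_k)$ satisfies $\sum_k(1+k)\|\mathbf H_k\|=O(1)$. Its transfer function is therefore almost constant on each smoothing window, which reduces the wideband model to a narrowband one.

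This reduction is unavailable for a general filter with $L\gg N/M$ taps. Is the signal then undetectable, or is it only the method that fails? More precisely, how does the best achievable power depend on $L$?

For static models, optimal power is well understood [6, 7]. For dynamic models, [4] proves central limit theorems for tests built from linear spectral statistics of the SCM when $1/2<\alpha<7/9$, and studies their power. The lag domain analysis of [5] uses a number of lags proportional to $N/M$. These works keep the frequency resolution of [1]. To our knowledge, no minimax result is available for this model with a growing filter length.

We show that, under the assumptions of Section 2 and condition (8), the minimax power at level $a$ and total SNR $\gamma$ is $\Phi(\sigma_N-x_a)+o(1)$, with an explicit $\sigma_N$. In particular,

$$
\sigma_N\sim\sqrt{\frac{\mu}{2}}\,\frac{\gamma^2N}{KM\sqrt L}\quad(1\ll L\ll N),\qquad 
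\sigma_N\sim\frac{\gamma^2N^{3/2}}{\sqrt3\,KML}\quad(N\ll L\ll MN).
$$

Here $\mu\approx0.5746$ comes from an autoconvolution problem that arose in the study of Sidon sets [8, 9]. At a fixed SNR and for $\alpha\ge1/2$, the critical length is thus the square of $N/M$. For $\alpha<1/2$, detection is possible through filters much longer than the record itself.

Several of our tools are borrowed. The statistic is a weighted sum of squared cross-correlations of prewhitened series, as in Haugh [10] and Hong [11]. Deleting terms that are close in time is a known way to remove bias, see [12]. Deriving the test and the prior from one extremal problem follows Ingster's approach [13]. The last step of the lower bound is the $L^2$ argument of Janson [14], used for spiked models in [15].

*General notations.* $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Complex Gaussian variables are centred and circular unless a mean is given. $\Phi$ is the standard normal distribution function, and $x_a=\Phi^{-1}(1-a)$. Convolution is denoted by $*$, and $(p\star p)_d=\sum_kp_kp_{k+d}$. Frequency integrals are over $[0,1]$.

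## 2. Model and assumptions

We observe $\mathbf y_1,\dots,\mathbf y_N\in\mathbb C^M$ and test

$$
\mathcal H_0:\ \mathbf y_n=\mathbf v_n\qquad\text{against}\qquad \mathcal H_1:\ \mathbf y_n=\mathbf u_n+\mathbf v_n,\quad \mathbf u_n=\sum_{k=0}^{L-1}\mathbf H_k\boldsymbol\epsilon_{n-k}.
$$

The sequence $(\boldsymbol\epsilon_n)$ is a standard complex Gaussian white noise in $\mathbb C^K$, independent of $(\mathbf v_n)$. The components of $(\mathbf v_n)$ are independent stationary complex Gaussian series, with covariances $r_m$ and spectral densities $s_m$. As $N\to\infty$, we assume throughout that

$$
K\text{ is fixed},\qquad M\to\infty,\qquad L\to\infty,\qquad M=O(N^\alpha)\ \text{ for some }\alpha<1. \tag{1}
$$

We write $\ell=\min(L,N)$. The noise assumption is that of [1], with the constant made explicit.

**Assumption 1.** For a fixed $\kappa>1$ and all $m$, we have $\sum_k(1+k^2)|r_m(k)|\le\kappa$ and $\inf_\nu s_m(\nu)\ge1/\kappa$.

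Let $\mathbf h_m(\nu)$ be the $m$-th row of $\mathbf H(\nu)=\sum_k\mathbf H_ke^{-2\mathrm i\pi k\nu}$, and set

$$
\mathrm{snr}=\sum_m\int\frac{\|\mathbf h_m\|^2}{s_m},\qquad \eta=\max_m\sup_\nu\|\mathbf h_m(\nu)\|^2,\qquad \Lambda=\sup_\nu\|\mathbf H(\nu)\|^2.
$$

Fix a positive sequence $\delta=\delta_N\to0$.

**Assumption 2.** The filter satisfies

$$
\eta(1+\Lambda)\le\delta, \tag{2}
$$

$$
\Big(1+\frac LN\Big)\sum_m\int\|\mathbf h_m\|^4\le\delta\,\mathrm{snr}^2. \tag{3}
$$

These conditions say that the signal is weak on each sensor and is shared by many sensors. Apart from its length, no smoothness is required of the filter. In [1], $\Lambda$ is bounded and $\eta\to0$. If also $L=O(N)$ and the SNR is bounded below, these two properties already give (2) and (3) for some $\delta\to0$.

The factor $L/N$ in (3) reflects a real obstruction. If $L>(M-1)N$, the pure delays

$$
u_{m,n}=\sqrt{\gamma/M}\;\epsilon_{1,\,n-(m-1)N} \tag{4}
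$$

show a different part of the source to each sensor. With white noise, the observation then has exactly the law of a white noise.

For $\gamma=\gamma_N>0$, we denote by $\mathcal A_N(\gamma)$ the set of alternatives that satisfy Assumptions 1 and 2 and have $\mathrm{snr}\ge\gamma$.

## 3. Asymptotic behaviour of a trimmed coherence statistic

A *profile of length $L$* is a probability vector $p$ on $\{0,\dots,L-1\}$. It describes how the energy of a filter is divided between its taps. Put $\tau_d=(1-|d|/N)_+^2$ and

$$
\mathcal E_N(p)=\sum_d\tau_d\,(p\star p)_d^2,\qquad \mathcal E=\mathcal E_{N,L}=\min_{p\text{ of length }L}\mathcal E_N(p).
$$

The quantity that governs detection is

$$
\sigma_N=\frac{\gamma^2N\sqrt{\mathcal E_{N,L}}}{\sqrt2\,KM}. \tag{5}
$$

**Proposition 1.** *Uniformly in $N$ and $L$, $\mathcal E\asymp\ell/L^2$. If $L/N\to\infty$, then $\mathcal E\sim 2N/(3L^2)$. If $L\to\infty$ and $L/N\to0$, then $\mathcal E\sim\mu/L$, where*

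$$
\mu=\inf\{\|f*f\|_2^2:\ f\text{ a probability density on }[0,1]\}.
$$

White's lower bound [9, Theorem 1], which holds even for signed $f$, gives $\mu\ge0.57463$. His numerical evaluation for the density proportional to $(x(1-x))^{-0.4942}$ gives $\mu\le0.57465$ [9, Appendix]. The uniform density gives $2/3$. None of these numerical values is used in the proofs.

We now build the statistic. Let $q=\lceil\log\ell\rceil$ and $t=2q+\lceil\delta\ell\rceil$, so that $t=o(\ell)$.

*Whitening.* Let $F_q$ be the Fejér mean of degree less than $q$. Define

$$
\hat s_m=F_q\Big[\frac1N\Big|\sum_{n=1}^Ny_{m,n}e^{-2\mathrm i\pi n\nu}\Big|^2\Big],\qquad \hat a_m=F_q\big[\max(\hat s_m,1/q)^{-1/2}\big].
$$

If $\hat a_{m,i}$ are the Fourier coefficients of $\hat a_m$, set $\hat z_{m,n}=\sum_i\hat a_{m,i}y_{m,n-i}$ for $n\in\mathcal I=\{q+1,\dots,N-q\}$.

*Weights.* Let $p^\circ$ minimize $\mathcal E_N$ among profiles of length $L+2t$, and let $f_t$ be the uniform profile of length $t$. Put

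$$
w=(p^\circ*f_t)\star(p^\circ*f_t),\qquad b_d=\sum_{|j|>\sqrt N}(N-2q-|j|-|d|)_+,\qquad \omega^2=\sum_db_dw_d^2.
$$

*Statistic.* With all four time indices restricted to $\mathcal I$, define the real number

$$
\hat T=\frac1{\sqrt2M\omega}\sum_{m\ne m'}\ \sum_{|j|>\sqrt N}\ \sum_{n,n'}w_{n-n'}\,\hat z_{m,n+j}\,\overline{\hat z_{m,n}}\;\overline{\hat z_{m',n'+j}}\,\hat z_{m',n'}. \tag{6}
$$

Without the restriction on $j$, the inner sums would equal $\sum_dw_d|\sum_n\hat z_{m,n+d}\overline{\hat z_{m',n}}|^2$. Up to scale, this is the integrated squared modulus of a lag window estimate of the coherence between sensors $m$ and $m'$. The restriction deletes the terms that carry its null mean. The statistic uses $L$ and $\delta$, but not $K$, $\gamma$, $\kappa$ or the noise spectra.

**Theorem 1.** *In regime (1), let $x\in\mathbb R$. Under $\mathcal H_0$, $\mathbb P(\hat T>x)\to\Phi(-x)$, uniformly over the noises that satisfy Assumption 1. For every positive sequence $\gamma$, uniformly over the alternatives in $\mathcal A_N(\gamma)$,*

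$$
\mathbb P(\hat T>x)\ge\Phi(\sigma_N-x)-o(1). \tag{7}
$$

Proposition 1 and Theorem 1 are proved in Appendices A and B.

## 4. Application to minimax detection

The next result shows that no test improves on (7).

**Theorem 2.** *In regime (1), suppose that*

$$
\frac{(1+\gamma^2)\log N+L/N}{M}=o(\delta). \tag{8}
$$

*Let $a\in(0,1)$. If the tests $\psi_N$ have false alarm probability at most $a+o(1)$ under standard white noise, then*

$$
\inf_{\mathcal A_N(\gamma)}\mathbb E\,\psi_N\le\Phi(\sigma_N-x_a)+o(1).
$$

*Hence the minimax power at asymptotic level $a$ is $\Phi(\sigma_N-x_a)+o(1)$, and the test $\mathbb 1\{\hat T>x_a\}$ attains it.*

If $\gamma$ is bounded and $\log N+L/N=o(M)$, then (8) holds whenever $\delta$ tends to zero slowly enough. The proof, in Appendix C, only uses white noises with a common variance. Thus $M$ unknown spectra cost no more power than one unknown noise level.

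We now return to the regime of [1]. Fix $\gamma>0$. We call an alternative *evenly spread* if it satisfies Assumption 1 and

$$
\mathrm{snr}\ge\gamma,\qquad \Lambda\le4\gamma,\qquad \eta\le M^{-1/2},\qquad \sum_m\int\|\mathbf h_m\|^4\le4\gamma^2/M. \tag{9}
$$

Let $\hat{\mathbf C}(\nu)$ be the SCM of [1], that is, the periodogram matrix averaged over $B+1$ consecutive Fourier frequencies and normalized to have unit diagonal.

**Corollary 1.** *Let $K$ and $\gamma$ be fixed, $M\sim N^\alpha$ with $0<\alpha<1$, and $L\to\infty$. Put*

$$
L_*=\min\big(N^2/M^2,\ N^{3/2}/M,\ MN\big).
$$

1. *If $L/L_*\to0$, then for a suitable $\delta$ the power of $\mathbb 1\{\hat T>x_a\}$ tends to one, uniformly over evenly spread alternatives.*
2. *If $L/L_*\to\infty$, every test of level $a+o(1)$ over the noises of Assumption 1 has power at most $a+o(1)$ against some evenly spread alternative.*
3. *Let $M/B\to c\in(0,1)$ and fix $\zeta>0$. Consider the test of [1], which rejects when $\|\hat{\mathbf C}(\nu)\|>(1+\sqrt c)^2+\zeta$ at some Fourier frequency. If $LM/(N\log N)\to\infty$, its power tends to zero against some evenly spread alternatives.*

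For example, with $M\sim N^{2/3}$, the eigenvalue test can fail beyond $N^{1/3}\log N$ taps, while the true limit is $N^{2/3}$. Over all $\alpha$, the largest critical length is $N^{5/4}$, reached with $N^{1/4}$ sensors.

These results concern Gaussian data and a known bound on the filter length. The optimal power for bounded $L$ is not addressed.

## Appendix A. The extremal problem

A finitely supported sequence is *positive definite* (p.d.) if its Fourier transform is nonnegative. Autocorrelations are p.d., and so are products of p.d. sequences. In particular, $\tau$ is p.d. Two real p.d. sequences satisfy $\sum_da_dc_d\ge0$. We start with a version of Wiener's classical majorization argument.

**Lemma 1.** *If $a$ and $c$ are nonnegative and p.d., then for all $i\in\mathbb Z$,*

$$
\sum_{|d|\le2N}a_dc_{d+i}\le10\sum_d\tau_da_dc_d.
$$

*Proof.* We have $\sum_{|j|\le2}\tau_{d-jN}\ge1/2$ for $|d|\le2N$. Each of the five sums $\sum_d\tau_{d-jN}a_dc_{d+i}$ is a double integral of three nonnegative Fourier transforms against a unimodular factor. That factor equals one when $i=j=0$. ∎

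For any integer $1\le h\le N$,

$$
\tau_d\le\tau_e+(2h/N)\mathbb 1_{|e|\le2N}\qquad\text{whenever }|d-e|<h. \tag{10}
$$

Every profile therefore satisfies

$$
\sum_{|d|<h}(p\star p)_d\le\sqrt{20h\,\mathcal E_N(p)},\qquad \mathcal E_N(p*f_h)\le(1+20h/N)\,\mathcal E_N(p). \tag{11}
$$

The first bound follows from Cauchy–Schwarz and Lemma 1. The second follows from Jensen's inequality, (10) and Lemma 1.

**Proof of Proposition 1.** The uniform profile gives

$$
\mathcal E\le\mathcal E_N(f_L)\le\min(1/L,\ \|\tau\|_1/L^2).
$$

If $L\le N$, then (11) with $h=L$ gives $\mathcal E\ge1/(20L)$.

For any $L$, let $\chi$ be the indicator of $\{-N,\dots,L+N-1\}$. Since $\tau$ is p.d.,

$$
\sum_d\tau_d(p\star p)_d=\langle p,\tau*p\rangle\ge\frac{\langle p,\tau*\chi\rangle^2}{\langle\chi,\tau*\chi\rangle}\ge\frac{\|\tau\|_1}{L+2N}.
$$

By Cauchy–Schwarz,

$$
\mathcal E\ge\|\tau\|_1/(L+2N)^2. \tag{12}
$$

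As $\|\tau\|_1\sim2N/3$, the first two claims follow.

If $L=o(N)$, then $\tau_d\to1$ uniformly for $|d|<L$. Given $p$, let $f=Lp_k$ on $[k/L,(k+1)/L)$. The autocorrelation of $f$ interpolates the values $L(p\star p)_d$ linearly, and it has the same $L^2$ norm as $f*f$. Convexity gives $\mu\le L\sum_d(p\star p)_d^2$, as in [9, Corollary 3].

Conversely, truncation followed by $L^2$ approximation shows that continuous densities suffice in the definition of $\mu$. For such a density, discretization and Riemann sums give $\limsup L\mathcal E\le\|f*f\|_2^2$. ∎

**Lemma 2.** *(i) If $h\le N$ and $h/L$ is small enough, then*

$$
\mathcal E_{N,L+h}\le\mathcal E_{N,L}\le\big(1+C(h/L)^{1/4}\big)\mathcal E_{N,L+h}.
$$

*(ii) For each $\varepsilon>0$ and all large $N$, some profile of length $L$ satisfies $\max_kp_k\le C_\varepsilon/L$ and $\mathcal E_N(p)\le(1+\varepsilon)\mathcal E$.*

*Proof.* (i) Take a minimizer of length $L+h$. The squared mass of its last $h$ entries is at most $\sum_{|d|<h}(p\star p)_d\le\sqrt{20h/L}$. Deleting these entries does not increase $\mathcal E_N$. Renormalizing costs the stated factor.

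(ii) Fix a small $x>0$. If $L\ge N/x$, then $\mathcal E_N(f_L)\le(1+2x)^2\mathcal E$ by (12). Otherwise put $h=\lceil x\ell\rceil\ge x^2L$, and convolve a minimizer of length $L-h$ with $f_h$. The entries of the result are at most $1/h$. By (i) and (11), its energy is at most $(1+Cx^{1/4})\mathcal E$. ∎

The next lemma shows that one choice of weights works against all filters.

**Lemma 3.** *Let $\beta=\sum_{|d|<N}w_d$. Then*

$$
\omega^2\sim N^2\mathcal E,\qquad \beta=O(\ell/L)=o(\omega),\qquad w_0=O\big(1/(L\sqrt\delta)\big). \tag{13}
$$

*If the $M\times K$ matrices $\mathbf G_k$ vanish outside an interval of $L+t$ integers and $\mathbf R(d)=\sum_k\mathbf G_{k+d}\mathbf G_k^*$, then uniformly in $(\mathbf G_k)$,*

$$
\sum_d\tau_dw_d\|\mathbf R(d)\|_F^2\ge(1-o(1))\frac{\mathcal E}{K}\Big(\sum_k\|\mathbf G_k\|_F^2\Big)^2. \tag{14}
$$

*Proof.* The profile $p^\circ*f_t$ has length at most $L+3t$. Hence Lemma 2(i) and (11) give $\mathcal E_N(p^\circ*f_t)\sim\mathcal E$. Since $\sum_j(N-|j|-|d|)_+=N^2\tau_d$,

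$$
0\le N^2\tau_d-b_d\le CN^{3/2}\mathbb 1_{|d|<N}. \tag{15}
$$

Lemma 1 now gives $\omega^2\sim N^2\mathcal E$. By (11), $\beta=O(\sqrt{\ell\mathcal E})$ and

$$
w_0\le t^{-1}\sum_{|d|<t}(p^\circ\star p^\circ)_d\le\sqrt{20\mathcal E/t}.
$$

Together with Proposition 1, this proves (13).

For (14), put $\pi_k=\|\mathbf G_k\|_F^2$ and normalize so that $\sum_k\pi_k=1$. With $\mathbf X_k^j=\mathbf G_k^*\mathbf G_{k+j}$,

$$
\|\mathbf R(d)\|_F^2=\sum_j\sum_k\operatorname{tr}\big(\mathbf X_k^j(\mathbf X_{k+d}^j)^*\big).
$$

This is a sum of autocorrelations, so it is p.d. Splitting $\mathbf X_k^0$ into $(\pi_k/K)\mathbf I$ and its traceless part shows that $\|\mathbf R(d)\|_F^2-(\pi\star\pi)_d/K$ is also p.d. As $\tau w$ is p.d., the left side of (14) is at least $K^{-1}\sum_d\tau_dw_d(\pi\star\pi)_d$.

Consider the positive semidefinite form

$$
Q(p,p')=\sum_{k,l}\tau_{k-l}(p^\circ\star p^\circ)_{k-l}\,p_kp'_l.
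$$

The derivative of $\mathcal E_N$ at $p^\circ$ in the direction $p-p^\circ$ is $4Q(p^\circ,p-p^\circ)$. It is nonnegative for every profile $p$ of length $L+2t$. Hence $Q(p,p)\ge Q(p^\circ,p^\circ)=\mathcal E_{N,L+2t}$.

Apply this to a translate of $\pi*f_t$. By (10) and Lemma 1,

$$
\mathcal E_{N,L+2t}\le Q(\pi*f_t,\pi*f_t)\le(1+20t/N)\sum_d\tau_dw_d(\pi\star\pi)_d.
$$

Lemma 2(i) completes the proof. ∎

## Appendix B. Proof of Theorem 1

It suffices to treat an arbitrary sequence of null or alternative parameters. Under $\mathcal H_0$ we set $\mathbf H=0$. For a series $(\mathbf x_n)$, we write $x_m=(x_{m,n})_{n\in\mathcal I}$ for the record of sensor $m$.

On matrices indexed by $\mathcal I$ and extended by zero, define

$$
\mathcal K(A)_{n,n'}=\mathbb 1_{|n-n'|>\sqrt N}\sum_dw_dA_{n+d,n'+d},\qquad \langle A,A'\rangle_w=\operatorname{tr}\big(\mathcal K(A)A'^*\big).
$$

On each retained diagonal, $\mathcal K$ acts as the Toeplitz matrix of $w$. It is therefore positive semidefinite, with operator norm at most $\beta$ and Hilbert–Schmidt norm $\omega$. It also preserves Hermitian matrices. With this notation,

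$$
\sqrt2M\omega\,\hat T=\sum_{m\ne m'}\langle\hat z_m\hat z_m^*,\hat z_{m'}\hat z_{m'}^*\rangle_w.
$$

**Step 1. Deterministic whitening.** Let $a_m=F_q[\max(\mathbb E\hat s_m,1/q)^{-1/2}]$. We have $\mathbb E\hat s_m=F_qF_N[s_m+\|\mathbf h_m\|^2]$. The $s_m$ are uniformly Lipschitz and $\eta\to0$, so $a_m-s_m^{-1/2}\to0$ uniformly in $m$ and $\nu$.

Each sample autocovariance has variance $O(1/N)$, and $x\mapsto\max(x,1/q)^{-1/2}$ is $q^{3/2}$-Lipschitz. Thus

$$
\mathbb E\|\hat a_m-a_m\|_\infty^2\le Cq^5/N. \tag{16}
$$

Let $z$ be defined as $\hat z$, with $a_m$ in place of $\hat a_m$. Let $\mathbf R(d)$ be the autocovariance of its signal part, and put

$$
\Theta=N^2\sum_d\tau_dw_d\|\mathbf R(d)\|_F^2,\qquad \rho=\Big\|\sum_m\mathbb Ez_mz_m^*\Big\|_w,\qquad V=M\omega+\Theta.
$$

The whitened filter has at most $L+t$ taps and energy $(1+o(1))\,\mathrm{snr}$. By (14),

$$
\Theta\ge(1-o(1))N^2\mathcal E\,\mathrm{snr}^2/K. \tag{17}
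$$

**Step 2. Covariance bounds.** Call a series *admissible* if its $m$-th component is that of $\mathbf y$, filtered by a deterministic trigonometric polynomial $g_m$ of degree at most $q$ with $\|g_m\|_\infty\le2\sqrt\kappa$. The series $z$ is admissible for large $N$.

Let $x^1,\dots,x^4$ be admissible. Put $C_m^{12}=\mathbb Ex_m^1x_m^{2*}$ and $\rho_{12}=\|\sum_mC_m^{12}\|_w$, and define $C_m^{34}$ and $\rho_{34}$ likewise.

A Toeplitz matrix with entries $r(j)$ has squared $w$-norm at most $\beta N\sum_{|j|>\sqrt N}|r(j)|^2$. For the noise part of $C_m^{12}$, Assumption 1 gives $\sum_{|j|>\sqrt N}|r(j)|\le Cq^2/N$. For the signal part we use Parseval's identity. By (3), (13) and (17),

$$
\sum_m\|C_m^{12}\|_w^2\le C\frac{M\beta q^4}{N}+C\beta N\sum_m\int\|\mathbf h_m\|^4\le C\frac{M\beta q^4}N+C\delta\Theta=o(V). \tag{18}
$$

Under $\mathcal H_0$, this also gives

$$
\rho^2\le CM^2\beta q^4/N=o(M\omega). \tag{19}
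$$

Let $\mathbf R^{13}(d)$ be the cross-covariance of the signal parts of $x^1$ and $x^3$. Put $\vartheta=1$ if all four series equal $z$, and $\vartheta=q^8$ otherwise. Then

$$
N^2\sum_{|d|<N}w_d\|\mathbf R^{13}(d)\|_F^2\le C\vartheta\,\Theta, \tag{20}
$$

and the same holds for $\mathbf R^{24}$. When all four series equal $z$, this is Lemma 1.

In general, Bernstein's inequality bounds the second derivative of $g_m/a_m$ by $Cq^2$. Its $i$-th Fourier coefficient is therefore at most $Cq^2/(1+i^2)$. Consequently

$$
\mathbf R^{13}(d)=\sum_{i,i'}\mathbf D_i\mathbf R(d-i+i')\mathbf D_{i'}'^{\,*},
$$

with diagonal matrices satisfying $\sum_i(\|\mathbf D_i\|+\|\mathbf D'_i\|)\le Cq^2$. Minkowski's inequality and Lemma 1 give (20).

**Step 3. Moments of quartic forms.** Let

$$
U=\sum_{m\ne m'}\langle x_m^1x_m^{2*},x_{m'}^3x_{m'}^{4*}\rangle_w=U_0+U_2+U_4
$$

be the Wiener chaos decomposition [17]. We use the usual decoupling bound. The second moment of a Wick-ordered multilinear form of degree $k$ is at most $k!$ times that of the same form evaluated at independent copies of its $k$ arguments. This holds because symmetrization does not increase the norm of a kernel.

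For independent Gaussian vectors $x=(x_m)_m$ and $x'=(x'_m)_m$, and deterministic matrices $A_m$,

$$
\mathbb E\Big|\sum_mx_m'^{\,*}A_mx_m\Big|^2\le\|\operatorname{Cov}x'\|\,\max_m\|\operatorname{Cov}x_m\|\,\sum_m\|A_m\|_F^2. \tag{21}
$$

The roles of $x$ and $x'$ can be exchanged. Split each admissible series into its signal and noise parts. The factor in (21) is $O(1)$ for two noise parts, $O(\eta)$ for one part of each kind, and $O(\eta\Lambda)$ for two signal parts. By (2), it is $O(\delta)$ whenever a signal part is present.

*The term $U_4$.* After splitting and decoupling, apply (21) conditionally on $x^3$ and $x^4$. This leaves

$$
\sum_m\mathbb E\Big\|\mathcal K\Big(\sum_{m'\ne m}x_{m'}^3x_{m'}^{4*}\Big)\Big\|_F^2.
$$

Apply (21) again to each coordinate of this matrix. The resulting bound is $CM^2\omega^2$ times the product of the two factors. So, if $U_4^{\mathrm v}$ denotes the term with four noise parts,

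$$
\mathbb E|U_4|^2\le CM^2\omega^2,\qquad \mathbb E|U_4-U_4^{\mathrm v}|^2\le C\delta M^2\omega^2. \tag{22}
$$

*The term $U_2$.* By circularity, $U_2$ is obtained by contracting one of the pairs $(1,2)$, $(3,4)$, $(1,3)$, $(2,4)$.

By (21) and (18), contracting $(3,4)$ gives a second moment at most

$$
C\sum_m\Big\|\mathcal K\Big(\sum_{m'\ne m}C_{m'}^{34}\Big)\Big\|_F^2\le C\beta(M\rho_{34}^2+V).
$$

Contracting $(1,3)$ gives a Wick-ordered form $x^{2*}Ax^4$. The entry of $A$ at $((m,n),(m',n'))$ has modulus at most $Nw_{n-n'}|R^{13}_{mm'}(n-n')|$. Since $w_d\le w_0\le C\omega/N$, (20) gives $\|A\|_F^2\le C\vartheta\omega\Theta$. The second moment is thus at most $C(1+\Lambda)^2\vartheta\omega\Theta$. As $\Lambda\le M\eta$, condition (2) gives $(1+\Lambda)^2=o(M)$.

The other two contractions are symmetric. Hence

$$
\mathbb E|U_2|^2\le o(1)\,\vartheta\,V(V+\rho_{12}^2+\rho_{34}^2). \tag{23}
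$$

*The term $U_0$.* Wick's formula gives

$$
U_0=\sum_{m\ne m'}\langle C_m^{12},C_{m'}^{34}\rangle_w+\sum_db_dw_d\sum_{m\ne m'}R^{13}_{mm'}(d)\overline{R^{24}_{mm'}(d)}. \tag{24}
$$

By (18) and (20), $|U_0|\le\rho_{12}\rho_{34}+C\vartheta V$. Combining the three terms,

$$
\mathbb E|U|^2\le Cq^{16}(V+\rho_{12}^2)(V+\rho_{34}^2). \tag{25}
$$

Now let all four series equal $z$, and write $U(z)$ for the corresponding form. The first sum in (24) is $\rho^2+o(V)$. If the terms $m=m'$ are included in the second sum, it equals $(1+o(1))\Theta$, by (15) and Lemma 1. By (3), (13) and (17), the added terms contribute at most

$$
CN^2w_0\sum_m\int\|\mathbf h_m\|^4=O(\sqrt\delta\,\Theta).
$$

With (22) and (23), we obtain

$$
U(z)=U_4^{\mathrm v}+\Theta+\rho^2+o_P(V+\rho^2). \tag{26}
$$

**Step 4. The noise term.** Let $\tilde v_m$ be the noise part of $z_m$. In the real space of Hermitian matrices, put $X_m=\mathcal K^{1/2}(\tilde v_m\tilde v_m^*-\mathbb E\tilde v_m\tilde v_m^*)$. These vectors are independent and centred, and $U_4^{\mathrm v}=\sum_{m\ne m'}\operatorname{tr}(X_mX_{m'})$.

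Since $a_m^2s_m\to1$, we have $\operatorname{Var}(\tilde v_m^*A\tilde v_m)=(1+o(1))\|A\|_F^2$, uniformly in $m$ and in Hermitian $A$. The covariance operator $\Sigma_m$ of $X_m$ thus lies between $(1-o(1))\mathcal K$ and $(1+o(1))\mathcal K$. Each pair term has variance $(1+o(1))\omega^2$, and $\operatorname{Var}U_4^{\mathrm v}\sim2M^2\omega^2$.

We apply de Jong's theorem [16, Theorem 2.1]. It concerns sums of pair functions of independent variables, each centred conditionally on either argument. Such a sum is asymptotically normal if the largest share of its variance involving one index tends to zero, and its normalized fourth moment tends to $3$.

The first condition is clear. In the fourth moment, only products in which each index occurs at least twice survive. They are of three kinds.

- Products with at most three distinct indices contribute $O(M^3\omega^4)$, by Gaussian hypercontractivity [17].
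- Products of two disjoint repeated pairs contribute $(3+o(1))(2M^2\omega^2)^2$.
- Each of the $O(M^4)$ cycles of length four contributes a trace of four operators $\Sigma_m$, which is $O(\beta^2\omega^2)=o(\omega^4)$.

Hence $Z_N=U_4^{\mathrm v}/(\sqrt2M\omega)$ converges in law to $\mathcal N(0,1)$.

**Step 5. Estimated whitening.** Let $y_m^{(i)}=(y_{m,n-i})_{n\in\mathcal I}$. For $\iota=(i,i')$ with $|i|,|i'|<q$, put

$$
Y_{m,\iota}=y_m^{(i)}y_m^{(i')*},\qquad e_{m,\iota}=\hat a_{m,i}\overline{\hat a_{m,i'}}-a_{m,i}\overline{a_{m,i'}}.
$$

Then $\hat z_m\hat z_m^*=z_mz_m^*+\sum_\iota e_{m,\iota}Y_{m,\iota}$. By (16) and $|\hat a_m|\le\sqrt q$, we have $\mathbb E\sum_m|e_{m,\iota}|^2\le Cq^6M/N$.

Apply (25) with $x_m^1=\xi_my_m^{(i)}$, $x_m^2=y_m^{(i')}$ and $x^3=x^4=z$, and average over independent uniform signs $\xi_m$. By (18), the average of $\rho_{12}^2$ is $o(V)$. This gives

$$
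\mathbb E\sum_m\Big|\sum_{m'\ne m}\langle Y_{m,\iota},z_{m'}z_{m'}^*\rangle_w\Big|^2\le Cq^{16}(V+\rho^2)^2.
$$

With two independent families of signs, the same bound follows for $\mathbb E\sum_{m\ne m'}|\langle Y_{m,\iota},Y_{m',\iota'}\rangle_w|^2$. There are $O(q^2)$ values of $\iota$, so Cauchy–Schwarz gives

$$
\sqrt2M\omega\,\hat T-U(z)=O_P\big(q^C\sqrt{M/N}\big)(V+\rho^2)=o_P(V+\rho^2),
$$

where we used $\alpha<1$.

Together with (26), this yields

$$
\hat T=Z_N+m_N+o_P(1+m_N),\qquad m_N=\frac{\Theta+\rho^2}{\sqrt2M\omega}.
$$

Under $\mathcal H_0$, $m_N\to0$ by (19). Under an alternative in $\mathcal A_N(\gamma)$, $m_N\ge(1-o(1))\sigma_N$ by (13) and (17). The theorem follows by considering subsequences along which $m_N$ converges in $[0,\infty]$. ∎

## Appendix C. Proof of Theorem 2

There is nothing to prove along subsequences where $\sigma_N\to\infty$. We may therefore assume that $\sigma_N\to\sigma<\infty$.

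Fix $\varepsilon\in(0,1/10)$ and take the profile $p$ of Lemma 2(ii). In this appendix, $w=p\star p$, $\beta=\sum_{|d|<N}w_d$, and constants may depend on $\varepsilon$. With $\theta=(1+\varepsilon)\gamma/M\to0$, we have

$$
w_0=O(1/L),\qquad \beta=O(\ell/L),\qquad M\theta^2=O\big(1/(N\sqrt{\mathcal E})\big). \tag{27}
$$

**Step 1. The prior.** Take white noise of variance $1-\theta$. Let all filter coefficients be independent, the entries of $\mathbf H_k$ being $\mathcal N_{\mathbb C}(0,\theta p_k/K)$. We denote the resulting joint law by $\mathbb P$, and the law of standard white noise by $\mathbb P_0$.

The rows of the filter are independent, with $\mathbb E\int\|\mathbf h_m\|^2=\theta$ and $\mathbb E\int\|\mathbf h_m\|^4\le2\theta^2$. By Chebyshev's inequality, with probability tending to one, $\mathrm{snr}\ge\gamma$ and $\sum_m\int\|\mathbf h_m\|^4\le4\gamma^2/M$.

By Bernstein's inequality, the supremum of the squared norm of a trigonometric polynomial of degree less than $L$ is at most twice its maximum on a regular grid of $20L$ points. At each frequency, the entries of $\mathbf H(\nu)$ are independent $\mathcal N_{\mathbb C}(0,\theta/K)$. Condition (8) gives $\log L=O(\log N)=o(M)$. A union bound then shows that, with probability tending to one,

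$$
\Lambda\le4\gamma,\qquad \eta\le C\gamma(\log N)/M.
$$

By (8), the prior lies in $\mathcal A_N(\gamma)$ with probability tending to one.

**Step 2. A bound on the conditional likelihood ratio.** Records now have length $N$. Let $\epsilon_1,\dots,\epsilon_K$ be the components of the source on $\{2-L,\dots,N\}$, and put $(J_ke)_n=e_{n-k}$ for $1\le n\le N$. Define

$$
\mathcal P(X)=\sum_kp_kJ_kXJ_k^*,\qquad P=\frac1K\sum_{i=1}^K\mathcal P(\epsilon_i\epsilon_i^*),\qquad A=\theta(P-I).
$$

Given the source, the records $y_m$ are independent $\mathcal N_{\mathbb C}(0,I+A)$. Their likelihood ratio with respect to $\mathbb P_0$ is

$$
\mathcal L_\epsilon(y)=\det(I+A)^{-M}\exp\Big(\sum_my_m^*A(I+A)^{-1}y_m\Big).
$$

Let $\epsilon'$ be an independent copy of the source, with matrix $A'$. Put $\Gamma=\sum_mu_mu_m^*-M\theta I$. Integrating over the noise gives

$$
\begin{aligned}
\mathbb E_v\,\mathcal L_{\epsilon'}(u+v)&=\det(I+\theta A')^{-M}\exp\Big(\sum_mu_m^*A'(I+\theta A')^{-1}u_m\Big)\\
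&\le\exp\big(\operatorname{tr}(\Gamma A')+M\theta^2\|A'\|_F^2\big).
\end{aligned} \tag{28}
$$

Here we used $A'\succeq-\theta I$, the inequality $x/(1+\theta x)\le x$, and $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$.

Let $\mathcal P^*$ be the adjoint of $\mathcal P$, and put $D=(\theta/K)\mathcal P^*(\Gamma)$. Since $\mathcal P(I)=I$, we have $\operatorname{tr}(\Gamma A')=\sum_i(\epsilon_i'^{\,*}D\epsilon_i'-\operatorname{tr}D)$. If $\|D\|<1$, it follows that

$$
\mathbb E_{\epsilon'}e^{\operatorname{tr}(\Gamma A')}=\big(e^{\operatorname{tr}D}\det(I-D)\big)^{-K}\le\exp\frac{K\|D\|_F^2}{2(1-\|D\|)}. \tag{29}
$$

**Step 3. Size of the exponents.** We claim that

$$
M\theta^2\|A\|_F^2=o_P(1),\qquad \|D\|=o_P(1),\qquad \frac K2\|D\|_F^2\le(1+\varepsilon)^5\sigma^2+o_P(1). \tag{30}
$$

The operator $\mathcal W=\mathcal P\mathcal P^*$ is given by $\mathcal W(X)_{n,n'}=\sum_dw_dX_{n+d,n'+d}$. Hence

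$$
\|\mathcal W\|\le\beta,\qquad \operatorname{tr}\mathcal W=N^2w_0,\qquad \operatorname{tr}\mathcal W^2=N^2\mathcal E_N(p).
$$

The matrix $P-I$ is centred, with covariance operator $\mathcal W/K$. Moreover, $\mathcal P^*$ preserves the semidefinite order, and $\|\mathcal P^*(I)\|\le\min(1,N\max_kp_k)\le C\ell/L$.

The first quantity in (30) has mean $M\theta^4N^2w_0/K=O(L/(M\ell))$, which tends to zero by (8).

For the other two, write $D=D_1+D_2$ with

$$
D_1=\frac{M\theta^2}K\mathcal P^*(P-I),\qquad D_2=\frac\theta K\mathcal P^*\Big(\sum_m(u_mu_m^*-\theta P)\Big).
$$

Given the source, the $u_m$ are independent $\mathcal N_{\mathbb C}(0,\theta P)$. The sum $\sum_nP_{n+d,n}$ has mean $N\mathbb 1_{d=0}$ and variance at most $\beta N$. Wick's formula therefore gives

$$
\mathbb E\|D_2\|_F^2=\frac{M\theta^4}{K^2}\sum_{|d|<N}w_d\,\mathbb E\Big|\sum_nP_{n+d,n}\Big|^2\le M\theta^4(N^2w_0+N\beta^2)\to0.
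$$

It remains to study $D_1$. With indices $j$ taken modulo $3$,

$$
\operatorname{tr}\mathcal P(\epsilon_1\epsilon_1^*)^3=\sum_{n_1,n_2,n_3}\ \sum_{k_1,k_2,k_3}\ \prod_{j=1}^3p_{k_j}\,\epsilon_{1,n_j-k_j}\,\overline{\epsilon_{1,n_{j+1}-k_j}}.
$$

Consider the six Wick pairings. Two of them determine $n_2$ and $n_3$ from the remaining indices. Three identify two of the $n_j$ and two of the $k_j$. The last one identifies all the $k_j$. The expectation is thus at most

$$
2N+3N^2\sum_kp_k^2+N^3\sum_kp_k^3\le CN^3/\ell^2.
$$

Hence $\mathbb E\|P\|\le CN\ell^{-2/3}$. By (27),

$$
\|D_1\|\le CM\theta^2(\ell/L)(1+\|P\|)=O_P(\ell^{-1/6}).
$$

Finally, let $G=\|\mathcal P^*(P-I)\|_F$, so that $\mathbb EG^2=N^2\mathcal E_N(p)/K$. For a vector $e$, let $E_e$ be the matrix with columns $\sqrt{p_k}J_ke$. Then

$$
\mathcal P(e\epsilon_i^*)=E_eE_{\epsilon_i}^*,\qquad \|E_e\|_F^2\le C(\ell/L)\|e\|^2,\qquad \|E_{\epsilon_i}\|^2\le K\|P\|.
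$$

Since $\|\mathcal P^*(X)\|_F^2\le\beta\|X\|_F^2$, the gradient of $G$ with respect to the source satisfies $\|\nabla G\|^2\le C\beta(\ell/L)\|P\|$. The Gaussian Poincaré inequality gives

$$
\operatorname{Var}G\le CN\ell^{1/3}\mathcal E=o(N^2\mathcal E).
$$

Consequently

$$
\frac K2\|D_1\|_F^2\le\frac{M^2\theta^4N^2\mathcal E_N(p)}{2K^2}+o_P(1)\le(1+\varepsilon)^5\sigma^2+o_P(1).
$$

This proves (30).

**Step 4. Conclusion.** Let $\mathcal G$ be the event that the three bounds (30) hold with each $o_P(1)$ replaced by a deterministic bound $\varepsilon_N$. If $\varepsilon_N\to0$ slowly enough, then $\mathbb P(\mathcal G)\to1$. This event depends only on the filter and the source.

Let $\mathcal L$ be the density of the measure $\mathbb P(y\in\cdot\,,\ \mathcal G)$ with respect to $\mathbb P_0$. Then

$$
\mathcal L\le\mathbb E_{\epsilon'}\big[\mathbb 1\{M\theta^2\|A'\|_F^2\le\varepsilon_N\}\,\mathcal L_{\epsilon'}\big].
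$$

By (28) and (29),

$$
\mathbb E_0\mathcal L^2=\mathbb E[\mathbb 1_{\mathcal G}\,\mathcal L(y)]\le e^{(1+\varepsilon)^5\sigma^2}+o(1). \tag{31}
$$

Let $Z$ be standard normal, $g(x)=e^{\sigma x-\sigma^2/2}$ and $g_b=\min(g,b)$. The function $g_b$ is bounded, continuous and nondecreasing. By Theorem 1 and Step 1,

$$
\mathbb E_0[\mathcal L\,g_b(\hat T)]\ge\mathbb E g_b(Z+\sigma)-o(1)=\mathbb E[g(Z)g_b(Z)]-o(1).
$$

Theorem 1 also gives $\mathbb E_0g_b(\hat T)^2\to\mathbb Eg_b(Z)^2$. With (31), we obtain

$$
\limsup\mathbb E_0\big(\mathcal L-g_b(\hat T)\big)^2\le r^2:=e^{(1+\varepsilon)^5\sigma^2}-e^{\sigma^2}+\mathbb E\big(g(Z)-g_b(Z)\big)^2.
$$

Every test satisfies $\psi_Ng_b(\hat T)\le g(x_a)\psi_N+(g_b(\hat T)-g(x_a))_+$. Therefore

$$
\begin{aligned}
\limsup\inf_{\mathcal A_N(\gamma)}\mathbb E\psi_N&\le\limsup\mathbb E_0[\psi_N\mathcal L]\\
&\le a\,g(x_a)+\mathbb E\big(g(Z)-g(x_a)\big)_++r\\
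&=\Phi(\sigma-x_a)+r.
\end{aligned}
$$

Letting $b\to\infty$ and $\varepsilon\to0$ proves the theorem. ∎

## Appendix D. Proof of Corollary 1

For fixed $\gamma$, Proposition 1 gives $\sigma_N^2\asymp N^3/(M^2L(N+L))$.

*Part 1.* Here $\sigma_N\to\infty$ and $L=o(MN)$. Conditions (9) imply Assumption 2 with

$$
\delta=(1+4\gamma)M^{-1/2}+4(1+L/N)/M\to0.
$$

Theorem 1 applies.

*Part 2.* We argue along subsequences. If $L>(M-1)N$, the filter (4) in standard white noise is evenly spread. Its observation has the law of a white noise of variance $1+\gamma/M$, which satisfies Assumption 1 for large $N$.

Otherwise, restrict attention to filters of length $L'=\lceil\sqrt{LL_*}\rceil$. Then $L'=o(MN)$ and $L'/L_*\to\infty$, so the corresponding $\sigma_N$ tends to zero. Choose $\delta\to0$ such that (8) holds for $L'$. The prior of Appendix C satisfies (9) with probability tending to one, so the proof given there bounds the worst power by $a+o(1)$.

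*Part 3.* Replacing $L$ by $\min(L,N)$, we may assume $L\le N$. Use the prior of Appendix C with the uniform profile. By Step 1 there, it satisfies (9) with probability tending to one.

The norm of a Toeplitz matrix is bounded by the supremum of its symbol. The grid argument of Step 1 then gives

$$
\|P\|\le\frac1L\max_i\sup_\nu\Big|\sum_{n=2-L}^N\epsilon_{i,n}e^{-2\mathrm i\pi n\nu}\Big|^2=O_P\Big(\frac{N\log N}L\Big).
$$

Thus $\theta\|P\|=o_P(1)$.

Let $\boldsymbol\Sigma_{\mathbf u}(\nu)$ be the $M\times(B+1)$ matrix of the unitary discrete Fourier coefficients of $\mathbf u$ in the window centred at $\nu$, divided by $\sqrt{B+1}$. Define $\boldsymbol\Sigma_{\mathbf v}(\nu)$ likewise. Given the source, the rows of $\boldsymbol\Sigma_{\mathbf u}(\nu)$ are i.i.d. Gaussian, with covariance of norm at most $\theta\|P\|/(B+1)$. The entries of $\boldsymbol\Sigma_{\mathbf v}(\nu)$ are i.i.d. Gaussian.

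Gaussian norm concentration and a union bound over the $N$ Fourier frequencies give

$$
\max_\nu\|\boldsymbol\Sigma_{\mathbf u}(\nu)\|=o_P(1),\qquad \max_\nu\|\boldsymbol\Sigma_{\mathbf v}(\nu)\|\le1+\sqrt c+o_P(1).
$$

They also show that all row norms of the matrices $\boldsymbol\Sigma_{\mathbf v}(\nu)$ tend to one uniformly, in probability. The matrix $\hat{\mathbf C}(\nu)$ is the Gram matrix of the normalized rows of $\boldsymbol\Sigma_{\mathbf u}(\nu)+\boldsymbol\Sigma_{\mathbf v}(\nu)$. Hence

$$
\max_\nu\|\hat{\mathbf C}(\nu)\|\le(1+\sqrt c)^2+o_P(1).
$$

The average power under the prior tends to zero. So does the power against some sequence of evenly spread alternatives. ∎

## References

[1] A. Rosuel, P. Vallet, P. Loubaton and X. Mestre, "On the frequency domain detection of high dimensional time series," arXiv:2007.08807, 2020.

[2] A. Rosuel, P. Vallet, P. Loubaton and X. Mestre, "On the detection of low-rank signal in the presence of spatially uncorrelated noise: a frequency domain approach," arXiv:2106.12815, 2021.

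[3] D. Ramírez, G. Vazquez-Vilar, R. López-Valcarce, J. Vía and I. Santamaría, "Detection of rank-$P$ signals in cognitive radio networks with uncalibrated multiple antennas," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[4] P. Loubaton, A. Rosuel and P. Vallet, "Correlation tests and sample spectral coherence matrix in the high-dimensional regime," arXiv:2501.04371, 2025.

[5] P. Loubaton and X. Mestre, "On the asymptotic behaviour of the eigenvalue distribution of block correlation matrices of high-dimensional time series," *Random Matrices Theory Appl.*, vol. 11, 2022.

[6] A. Onatski, M. J. Moreira and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, vol. 41, 2013.

[7] T. T. Cai and Z. Ma, "Optimal hypothesis testing for high dimensional covariance matrices," *Bernoulli*, vol. 19, 2013.

[8] B. Green, "The number of squares and $B_h[g]$ sets," *Acta Arith.*, vol. 100, 2001.

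[9] E. P. White, "An almost-tight $L^2$ autoconvolution inequality," arXiv:2210.16437, 2022.

[10] L. D. Haugh, "Checking the independence of two covariance-stationary time series: a univariate residual cross-correlation approach," *J. Amer. Statist. Assoc.*, vol. 71, 1976.

[11] Y. Hong, "Testing for independence between two covariance stationary time series," *Biometrika*, vol. 83, 1996.

[12] R. Wang and X. Shao, "Hypothesis testing for high-dimensional time series via self-normalization," *Ann. Statist.*, vol. 48, 2020.

[13] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[14] S. Janson, "Random regular graphs: asymptotic distributions and contiguity," *Combin. Probab. Comput.*, vol. 4, 1995.

[15] D. Banerjee and Z. Ma, "Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models," arXiv:1804.00567, 2018.

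[16] P. de Jong, "A central limit theorem for generalized quadratic forms," *Probab. Theory Related Fields*, vol. 75, 1987.

[17] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
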